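\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{\textbf{Assumption}}

\title{\LARGE \bf
The least bank angle for vector field guidance of a fixed wing UAV to a simple closed path in constant wind
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the least bank angle that a fixed wing unmanned aerial vehicle needs in order to fly all the integral curves of some guidance vector field. The vehicle has a kinematic model with constant airspeed, the wind is constant and slower than the vehicle, and the path is any smooth simple closed curve. The fields are planar, time-invariant and $C^1$ outside finitely many singular points. We prove an exact formula for the infimum over all such fields. It involves only the yaw rate on the path, the U-turns from an interior point to the path, and the U-turns from the path to itself. In still air, a field with turning radius at least $r$ exists if the reach of the path exceeds $r$ and its inradius exceeds $2r$, and none exists if either inequality is reversed. Above the threshold, an initial turn followed by the usual heading controller brings the vehicle to the path from every pose within the bank angle limit.
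\end{abstract}

\section{INTRODUCTION}
Fixed wing unmanned aerial vehicles (UAVs) that patrol a perimeter or observe a target have to reach a closed path and then stay on it. Among the solutions of this \emph{path-following problem} \cite{sujit}, guidance vector fields \cite{nelson,goncalves,kapitanyuk} are attractive because they assign a desired course to each position, so nothing has to be replanned after a disturbance. This advantage depends on the vehicle being able to fly the integral curve on which it finds itself. The bank angle of a fixed wing is limited, and a field can ask for much tighter turns than the path does.

The starting point of this work is the algorithm of Garcia de Marina et al. \cite{source}, which tracks in wind a field built from an implicit equation of the path. They propose to tune its gains offline so that the bank angle limit holds near the path. It is natural to ask when the limit can hold everywhere. The available answers, as far as we know, have two restrictions. Firstly, they concern particular paths, mostly lines and circles \cite{pothen,arcsine,direct,qiao,xiao}. For example, the conditions in \cite{qiao} require a circle of at least six turning radii, and the fields in \cite{xiao} for a circle of radius $r$ have a peak curvature that can be brought arbitrarily close to $2/r$. Secondly, they analyze a chosen family of fields, so a failed design does not tell whether another field would succeed. The known impossibility result is topological: a planar field must have a singular point inside a closed path \cite{yao}. It gives no bound on the bank angle.

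In this paper we find the exact threshold for every smooth simple closed path and every constant wind slower than the airspeed. Among the planar guidance vector fields with finitely many singular points (Definition \ref{def: gvf}), the infimum of the peak yaw rate is
\begin{equation}
\Omega=\inf_{q}\,\max\{\omega_0,\ \omega_1(q),\ \omega_2(q)\},
\label{eq: main}
\end{equation}
where $q$ ranges over the region enclosed by the path. Here $\omega_0$ is the peak yaw rate on the path and $\omega_1(q)$ is the rate of the tightest U-turn from $q$ to the path. The term $\omega_2(q)$ is the rate of the tightest U-turn that leaves and rejoins the path tangentially and still closes a loop around $q$. Thus an optimization over vector fields reduces to a finite dimensional geometric problem. In still air the answer depends only on the reach and the inradius of the path. It shows that the constant $2$ in \cite{xiao} is optimal, and that $\Omega/\omega_0$ is unbounded over nonconvex paths.

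Several of our tools come from other areas. We compare a field with curves that may move backwards, in the spirit of the cone condition for intrinsic Lipschitz graphs in the Heisenberg group \cite{bigolin}. We extend fields by an infimum formula as in McShane \cite{mcshane}, and we widen the cones before smoothing as in Fathi and Siconolfi \cite{fathi}. The main new step is to show, with the help of Hopf's secant argument \cite{hopf}, that the first obstruction to such an extension is always a single U-turn.

Section \ref{sec: prob} describes the model and the class of fields. Section \ref{sec: ana} proves the lower bound, constructs fields that approach it and closes the loop. Section \ref{sec: ex} evaluates the threshold in cases of practical interest, and Section \ref{sec: con} draws conclusions.

\section{Problem definition}
\label{sec: prob}
As in \cite{source}, the UAV is described by
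\begin{equation}
\begin{cases}
\dot p = v(\psi):=s\,m(\psi)+w\\
\dot\psi = u,
\end{cases}
\label{eq: dyn}
\end{equation}
with position $p\in\mathbb{R}^2$, yaw angle $\psi$, airspeed $s$, wind $w$ and $m(\psi)=[\cos\psi\ \ \sin\psi]^T$. In a level coordinated turn the bank angle $\phi$ satisfies $\tan\phi=su/g$, where $g$ is the acceleration of gravity. A bank angle limit $\phi^*$ is therefore the constraint $|u|\le u^*:=(g/s)\tan\phi^*$.

\begin{assumption}
\label{as: 1}
The airspeed and the wind are constant, with $s>\|w\|$. The desired path $\mathcal P$ is a $C^\infty$ regular simple closed curve.
\end{assumption}

We denote by $\mathcal D$ the open region enclosed by $\mathcal P$. After a reflection we may suppose that $\mathcal P$ is flown counterclockwise.

The course $\chi$ is the argument of $v(\psi)$. Since $\mathrm d\chi/\mathrm d\psi=s\,m(\psi)^Tv/\|v\|^2>0$, the yaw and the course determine each other, and we pass freely between them. With $\rho(\chi):=\|v\|^3/(s\,m(\psi)^Tv)$ we have
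\begin{equation}
v(\psi)\,\mathrm d\psi=\rho(\chi)m(\chi)\,\mathrm d\chi,\qquad u=\rho(\chi)\kappa,
\label{eq: rho}
\end{equation}
where $\kappa$ is the signed curvature of the ground track. The maximum of $\rho$ is $\bar\rho:=(s+\|w\|)^2/s$, attained with tail wind.

A \emph{yaw field} is a $C^1$ map $\psi_d$ from an open subset of $\mathbb R^2$ to $\mathbb R/2\pi\mathbb Z$, and $\chi_d$ denotes its course. Its integral curves solve $\dot p=v(\psi_d(p))$. The magnitude of the yaw rate needed to fly them,
\begin{equation}
|v(\psi_d)^T\nabla\psi_d|=\rho(\chi_d)\,|m(\chi_d)^T\nabla\chi_d|,
\label{eq: demand}
\end{equation}
is the \emph{demand} of the field, and its supremum is the \emph{peak demand}.

\begin{definition}
\label{def: gvf}
A \emph{guidance vector field} for $\mathcal P$ is a yaw field on $\mathbb R^2\setminus\mathcal S$, where the singular set $\mathcal S$ is finite and disjoint from $\mathcal P$, such that: (i) $\mathcal P$ is an integral curve with the given orientation; (ii) every maximal integral curve tends in forward time to $\mathcal P$ or to $\mathcal S$; (iii) the initial points of those that tend to $\mathcal P$ are dense.
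\end{definition}

Condition (ii) is the dichotomy of \cite{kapitanyuk}. It allows saddles, which the usual fields of nonconvex paths often have. Our goal is to compute the infimum $\Omega$ of the peak demand over all guidance vector fields for $\mathcal P$. The corresponding bank angle is $\arctan(s\Omega/g)$.

\section{Guidance law design and analysis}
\label{sec: ana}
We begin by making the terms of (\ref{eq: main}) precise. Then we prove that they bound the demand of every field from below, construct fields that approach the bound, and steer the UAV onto them.

\subsection{U-turns and maneuvers}
A \emph{U-turn} of rate $\omega>0$ is a flight with $u\equiv\omega$ (left) or $u\equiv-\omega$ (right) during which the course changes by $\pm\pi$. Its courses fill the half circle $\nu^Tm(\chi)\ge0$ for some unit vector $\nu=m(\vartheta)$. By (\ref{eq: rho}) its displacement, for either sense of turning, is $z(\nu)/\omega$ with
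\begin{equation}
z(\nu):=\int_{\vartheta-\pi/2}^{\vartheta+\pi/2}\rho(\chi)m(\chi)\,\mathrm d\chi .
\label{eq: z}
\end{equation}
The point $z(\nu)$ is the unique maximizer of $\nu^Tp$ over the compact convex set
\begin{equation}
\mathcal Z:=\Big\{\int_0^{2\pi}a(\theta)v(\theta)\,\mathrm d\theta\ :\ 0\le a\le1\Big\}. \nonumber
\end{equation}
Writing $c=\nu^Tw$, the support function of $\mathcal Z$ is
\begin{align}
h(\nu)&=\int_0^{2\pi}\max\{\nu^Tv,0\}\,\mathrm d\theta=\pi c+h_0(\nu),\nonumber\\
h_0(\nu)&:=2\sqrt{s^2-c^2}+2c\arcsin(c/s).
\label{eq: h}
\end{align}
By (\ref{eq: z}), $0<h\le2\bar\rho$, so the origin is interior to $\mathcal Z$. Differentiating (\ref{eq: z}) shows that $\partial\mathcal Z$ is smooth, with radius of curvature $\rho(\chi)+\rho(\chi+\pi)$ where its course is $\chi$. The yaw rate along $r\,\partial\mathcal Z$ is therefore
\begin{equation}
\frac1r\,\frac{\rho(\chi)}{\rho(\chi)+\rho(\chi+\pi)}<\frac1r .
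\label{eq: zrate}
\end{equation}

A \emph{shortcut} is a U-turn that meets $\mathcal P$ exactly at its two ends and has the course of $\mathcal P$ at both. Its \emph{loop} is the simple closed curve obtained by flying the shortcut and then following $\mathcal P$ until the start of the shortcut. For $q\in\mathcal D$ we define:
\begin{itemize}
\item $\omega_0$, the maximum of $\rho(\chi)|\kappa|$ along $\mathcal P$;
\item $\omega_1(q)$, the largest rate of a U-turn that starts at $q$ and ends on $\mathcal P$. Equivalently, $\omega_1(q)=1/d$ for the largest $d$ such that $q+d\mathcal Z\subset\overline{\mathcal D}$;
\item $\omega_2(q)$, the supremum of the rates of the shortcuts whose loop encloses $q$, or zero if there are none.
\end{itemize}
The last supremum is finite, because the distance between points of $\mathcal P$ with opposite courses is bounded away from zero.

Our test curves are parametrized by the yaw angle. An \emph{$(R,\eta)$-maneuver} is a Lipschitz curve $p:[\theta_0,\theta_1]\to\mathbb R^2$ such that
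\begin{equation}
\|p'(\theta)-a(\theta)v(\theta)\|\le\eta,\qquad |a(\theta)|\le R,
\label{eq: man}
\end{equation}
almost everywhere, for some measurable control $a$. Its \emph{duration} is $\theta_1-\theta_0$, and we omit $\eta$ when it is zero. In that case $a\equiv R$ gives a left turn of rate $1/R$, and $a\equiv-R$ gives a right turn of rate $1/R$ traced backwards.

The \emph{lead} of a maneuver over a yaw field $\psi_d$ is a continuous real determination of $\delta(\theta):=\theta-\psi_d(p(\theta))$. A maneuver of positive duration is a \emph{violation} of $\psi_d$ if some determination satisfies $\delta(\theta_0)\ge0\ge\delta(\theta_1)$.

\begin{lemma}
\label{lem: comp}
An $(R,\eta)$-maneuver along which $R|v(\psi_d)^T\nabla\psi_d|+\eta\|\nabla\psi_d\|<1$ is not a violation of $\psi_d$.
\end{lemma}
\begin{proof}
We have $\delta'\ge1-R|v(\theta)^T\nabla\psi_d|-\eta\|\nabla\psi_d\|$ almost everywhere. The right hand side is continuous, and it is positive at the zeros of $\delta$. Hence $\delta$ is strictly increasing near each zero, and once it is nonnegative it is positive at all later times.
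\end{proof}

\subsection{Limitations of every vector field}
Throughout this subsection $\psi_d$ is a guidance vector field with finite peak demand $U$.

\begin{lemma}
\label{lem: sing}
One singular point $q\in\mathcal D$ has index one, and all the others have index zero. The field points strictly outwards on every small circle centered at $q$.
\end{lemma}
\begin{proof}
Let $p^*\in\mathcal S$ have index $j$. The closed curve $p^*+\epsilon\,(2m(-2\chi)+m(4\chi))$, $\chi\in[0,2\pi]$, is a three-point turn performed twice. It winds $-2$ times around $p^*$, and its derivative is $-8\epsilon\sin(3\chi)m(\chi)$. By (\ref{eq: rho}), for small $\epsilon$ it is an $R$-maneuver with $RU<1$. Its lead changes by $2\pi(1+2j)$. If $j<0$, the determination that starts in $[0,2\pi)$ ends below zero, against Lemma \ref{lem: comp}. Thus all the indices are nonnegative.

The indices in $\mathcal D$ add up to one because $\mathcal P$ is a closed integral curve. We claim that the sum over all of $\mathcal S$ is also one. Multiply $v(\psi_d)$ by a bounded smooth nonnegative function that vanishes exactly on $\mathcal S$, fast enough for the product to be $C^1$ on $\mathbb R^2$. Every orbit of the resulting flow $\Phi_t$ tends to the compact set $\mathcal P\cup\mathcal S$. A flow in $\mathbb R^2$ with this property has a compact set that attracts every bounded set uniformly \cite[Sec. 3.4]{hale}. A large circle contains no periodic or stationary point, so $(\Phi_t(p)-p)/t$ never vanishes on it. This vector tends to the rescaled field as $t\to0$ and points inwards for large $t$. The claim follows, and with it the first assertion.

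Let $\alpha$ be the polar angle about $q$. On the circle of small radius $r$ around $q$, the function $\chi_d-\alpha$ is periodic. Where it equals an odd multiple of $\pi/2$ the field is tangent to the circle, so its derivative with respect to $\alpha$ is $\pm r\kappa-1$. This is negative because $\kappa$ is bounded. A periodic function cannot cross a level only downwards, so there is no tangency. The field therefore crosses all small circles in the same sense, and by condition (iii) this sense is outwards.
\end{proof}

By Lemma \ref{lem: sing}, $\chi_d-\alpha$ has a continuous real determination $\mu$ on $\mathbb R^2\setminus\mathcal S$, with $|\mu|<\pi/2$ near $q$. Along a maneuver that avoids $q$ we choose $\alpha$ continuously and put $\chi_d=\alpha+\mu$. This defines the lead at all nonsingular points, even if the maneuver passes through other points of $\mathcal S$.

\begin{lemma}
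\label{lem: nec}
If $RU<1$, no $R$-maneuver that avoids $q$ and has its ends outside $\mathcal S$ is a violation. Moreover,
\begin{equation}
U\ge\max\{\omega_0,\omega_1(q),\omega_2(q)\}. \nonumber
\end{equation}
\end{lemma}
\begin{proof}
Given such a violation, remove a short piece at each end. By Lemma \ref{lem: comp} the lead is now positive at the start and negative at the end. A small generic translation preserves these signs and avoids $\mathcal S$, which contradicts Lemma \ref{lem: comp}.

Clearly $U\ge\omega_0$. Consider next a shortcut of rate $\omega$ whose loop encloses $q$. By the theorem of turning tangents \cite{hopf}, the course of the loop and $\alpha$ have the same total change along the loop. On the part that lies in $\mathcal P$ the course agrees with $\chi_d$. Hence the lead can be taken to vanish at both ends of the shortcut, which is then a violation with $R=1/\omega$. Therefore $U\ge\omega$, and $U\ge\omega_2(q)$.

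Finally, let $d=1/\omega_1(q)$ and let $p^*=q+d\,z(\nu)$ be a point where $q+d\mathcal Z$ touches $\mathcal P$. Choose the axes so that $\nu=m(0)$, and take $\alpha(p^*)\in(-\pi/2,\pi/2)$. Since $\mathcal P$ is normal to $\nu$ at $p^*$, the number $\chi_d(p^*)$ is an odd multiple of $\pi/2$.

Suppose that $dU<1$ and $\chi_d(p^*)\ge\pi/2$. The left U-turn of rate $1/d$ from $q$ to $p^*$ has courses from $-\pi/2$ to $\pi/2$, so its final lead is nonpositive. Remove a short final piece, which makes the final lead negative, and translate by $-\epsilon\nu$ with $\epsilon$ small. The new curve starts on the ray $\alpha=-\pi$, leaves it downwards and does not meet it again. Its final lead is thus still negative. At its start $\chi_d=-\pi+\mu<-\pi/2$, so its initial lead is positive. This is a violation, which is impossible. If $\chi_d(p^*)\le-\pi/2$, the mirror argument applies to the right U-turn from $q$ to $p^*$. Hence $U\ge1/d$.
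\end{proof}

\subsection{Vector field design}
Fix $q\in\mathcal D$ and numbers $K$ and $R$ such that
\begin{equation}
K>1/R>\max\{\omega_0,\omega_1(q),\omega_2(q)\},
\label{eq: R}
\end{equation}
and put $d=1/\omega_1(q)>R$. We are going to construct a guidance vector field with peak demand below $K$. Most of the work goes into finding an implicit equation of $\mathcal P$ whose level sets can be flown.

Take a circle of radius $r_+>\bar\rho R$ that surrounds $\mathcal P$ and touches it, for instance by choosing a distant center. For a small $\epsilon\in(0,d-R)$, let $\Gamma_+$ be the concentric circle of radius $r_++\epsilon$, and let $\Gamma_-:=q+(d-\epsilon)\partial\mathcal Z$. The curves $\Gamma_-$, $\mathcal P$ and $\Gamma_+$ are disjoint and nested. The closed region between two consecutive ones is diffeomorphic to $S^1\times[0,1]$, compatibly with any prescribed collars. We can thus fill $\mathbb R^2\setminus\{q\}$ with a smooth family of nested closed curves that contains these three. We take the curves $q+r\,\partial\mathcal Z$ inside $\Gamma_-$, and concentric circles outside $\Gamma_+$. Let $\psi_0$ be the yaw field that follows this family counterclockwise.

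Let $G$ be either of the two closed annuli. By (\ref{eq: zrate}) and (\ref{eq: R}), the demand of $\psi_0$ is below $1/R$ on a compact neighborhood $N$ of $\partial G$ in the plane. Elsewhere in $G$ it may be large. In the next two lemmas, leads and violations refer to $\psi_0$.

We first bound the duration of violations. Fix a unit vector $\nu$ and put $B:=h(\nu)+h(-\nu)=\int_0^{2\pi}|\nu^Tv|\,\mathrm d\theta$. Consider a curve in $G$ that makes a full revolution about $q$, starting on the ray through $q+z(\nu)$. It crosses the ray through $q+z(-\nu)$ and does not enter $\Gamma_-$, so the variation of $\nu^Tp$ along it is at least $2(d-\epsilon)B$. Along an $(R,\eta)$-maneuver this variation is at most $RB+2\pi\eta$ per duration $2\pi$. For small $\eta$, each such revolution therefore lasts more than $4\pi$. Since $\psi_0-\alpha$ has a bounded continuous determination on $G$, every $(R,\eta)$-maneuver in $G$ satisfies
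\begin{equation}
\delta(\theta_1)-\delta(\theta_0)\ge\tfrac12(\theta_1-\theta_0)-C
\label{eq: coer}
\end{equation}
with $C$ independent of the small $\eta$. Violations in $G$ thus have bounded duration and bounded leads at their ends. Those that start close to $\partial G$ have to leave $N$ by Lemma \ref{lem: comp}, so their duration is also bounded away from zero. The constraint (\ref{eq: man}) is convex and periodic in $\theta$. By the Arzel\`a--Ascoli theorem, after shifts of $\theta$ by multiples of $2\pi$, any sequence of such violations has a subsequence that converges to a violation with the limiting values of the bounds.

\begin{lemma}
\label{lem: key}
No $R$-maneuver in $G$ with both ends on $\partial G$ is a violation.
\end{lemma}
\begin{proof}
Suppose the contrary. By compactness there is a least $R^*\le R$ for which some $R^*$-maneuver in $G$ with both ends on $\partial G$ is a violation. It is positive, since $\delta'=1$ along a constant curve.

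\emph{Step 1: reduction.} Take any violation in $G\cup N$ with bound at most $R$ and ends on $\partial G$. Among its subarcs that are violations with ends on $\partial G$, for the same determination of the lead, there is a shortest one. This subarc meets $\partial G$ only at its ends. Otherwise we could split it at an intermediate contact and keep one part, according to the sign of the lead there. By Lemma \ref{lem: comp} it does not lie in $N$, so it lies in $G$. It follows that $R^*$ is also minimal among maneuvers in $G\cup N$, and that some minimizer meets $\partial G$ only at its ends $p_0$ and $p_1$. We prolong this minimizer with $a=0$ at both ends, if necessary, so that $\delta(\theta_0)=\delta(\theta_1)=0$.

\emph{Step 2: the minimizer is a chain of U-turns.} The set of integrals $\int_{\theta_0}^{\theta_1}av\,\mathrm d\theta$ with $|a|\le1$ has the support function $\int_{\theta_0}^{\theta_1}|\nu^Tv|\,\mathrm d\theta$. Hence
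\begin{equation}
F(\nu):=\nu^T(p_1-p_0)-R^*\int_{\theta_0}^{\theta_1}|\nu^Tv|\,\mathrm d\theta\le0 \nonumber
\end{equation}
for all unit vectors $\nu$. If $F<0$ everywhere, the same ends are joined by a control with a smaller bound. Mixing a small proportion of it into $a$ gives a violation in $G\cup N$ with a smaller bound, which is impossible. So $F$ has zeros, and each zero $\nu$ forces
\begin{equation}
a=R^*\operatorname{sign}(\nu^Tv)\quad\text{almost everywhere}.
\label{eq: bang}
\end{equation}
In particular no prolongation was needed, and $a$ is the only control bounded by $R^*$ that joins these ends.

Let $\sigma_0$ and $\sigma_1$ be the signs of $a$ near the two ends. Slide the poses $(p_0,\theta_0)$ and $(p_1,\theta_1)$ along $\partial G$ by the flight times $\sigma_0t$ and $-\sigma_1t$, and let $F_t$ be the corresponding function. Let $u_i$ be the signed yaw rate of $\partial G$ at $p_i$, so that $R^*|u_i|<1$. At a zero $\nu$ of $F$, (\ref{eq: bang}) gives
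\begin{equation}
\frac{\partial F_t(\nu)}{\partial t}\Big|_{t=0}=-\sum_{i=0}^1|\nu^Tv(\theta_i)|\,(1-\sigma_iR^*u_i). \nonumber
\end{equation}
If this were negative at every zero, then $F_t<0$ everywhere for small $t>0$. The displaced poses would then be joined with a bound below $R^*$. By the uniqueness of $a$, these maneuvers converge uniformly to the minimizer as $t\to0$. For small $t$ they lie in $G\cup N$ and have zero lead at both ends, a contradiction.

Therefore some zero $\nu$ is orthogonal to both $v(\theta_0)$ and $v(\theta_1)$. The minimizer consists of $j\ge1$ complete U-turns, traced alternately forwards and backwards, and $\nu^Tp$ increases strictly along it. Since the lead vanishes at both ends, the course of $\psi_0$ changes by $j\pi$ along it.

\emph{Step 3: there is only one U-turn.} At its ends the minimizer is tangent to $\partial G$ and has a larger curvature than $\partial G$. Hence $\nu$ is the normal pointing into $G$ at $p_0$ and out of $G$ at $p_1$. The track is a graph over the $\nu$ axis. We can therefore deform it within $G$ into a smooth simple arc $\Lambda$ that meets $\partial G$ only at $p_0$ and $p_1$, with $\nu^T\Lambda'>0$ throughout and $\Lambda'=\nu$ at both ends. The tangent of $\Lambda$ has no net rotation. So the angle from the field to $\Lambda'$ changes by $-j\pi$, between two odd multiples of $\pi/2$.

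Lift $\Lambda$ to the strip $\mathbb R\times[0,1]$ that covers $G$, in coordinates in which the field is horizontal. Up to sign, the net number of multiples of $\pi$ passed by that angle does not depend on the coordinates. Say that $\Lambda:[0,1]\to\mathbb R\times[0,1]$ starts on the lower line. The direction of the secant $\Lambda(t_2)-\Lambda(t_1)$ extends continuously to the triangle $t_1\le t_2$. Thus the rotation of the tangent equals that of $\Lambda(t)-\Lambda(0)$ followed by that of $\Lambda(1)-\Lambda(t)$. If $\Lambda$ ends on the upper line, all these secants point strictly upwards, which gives the excluded value $j=0$. If it ends on the lower line, the first family stays in the upper half plane and the second in the lower one, which gives $j=1$. The minimizer is thus one U-turn of rate $1/R^*$, with both ends on the same boundary curve.

\emph{Step 4: no boundary curve admits this U-turn.} On $\Gamma_-$, the vector $\nu$ would be the outer normal of a convex curve at $p_0$, whereas $\nu^Tp_1>\nu^Tp_0$. On $\Gamma_+$, the ends would be antipodal, whereas $\nu^T(p_1-p_0)\le2\bar\rho R<2r_+$. On $\mathcal P$, the U-turn is a shortcut. Its lead vanishes at both ends, so the course of its loop and that of $\psi_0$ have the same total change along the loop. The first change is $\pm2\pi$, and the second is $2\pi$ times the winding number about $q$. The loop then encloses $q$, and $\omega_2(q)\ge1/R^*\ge1/R$ contradicts (\ref{eq: R}).
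\end{proof}

\begin{lemma}
\label{lem: ext}
There is a smooth yaw field on $G$ that equals $\psi_0$ near $\partial G$ and has demand at most $1/R+\epsilon$.
\end{lemma}
\begin{proof}
Let $G_\eta$ be the set of points of $G$ within distance $\eta$ of $\partial G$. By Lemma \ref{lem: key} and compactness, for some small $\eta>0$ no $(R,\eta)$-maneuver in $G$ with both ends in $G_\eta$ is a violation. Let $f(p)$ be the infimum of the final lead over the $(R,\eta)$-maneuvers in $G$ that start in $G_\eta$ with zero lead and end at $p$. Zero duration is allowed. Such maneuvers exist because $\eta>0$, and $f\ge-C$ by (\ref{eq: coer}). The choice of $\eta$ gives $f=0$ on $G_\eta$.

Put $\psi_1:=\psi_0+f$, regarded locally as a real function. Appending a straight segment at speed $\eta$ to a maneuver shows that $\psi_1$ is locally $1/\eta$-Lipschitz in the interior of $G$. Appending an arc with $a\equiv\pm R$ shows that, for small $t>0$,
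\begin{equation}
\psi_1\Big(p\pm R\int_{\psi_1(p)}^{\psi_1(p)+t}v\,\mathrm d\theta\Big)\le\psi_1(p)+t. \nonumber
\end{equation}
Hence $|v(\psi_1)^T\nabla\psi_1|\le1/R$ almost everywhere.

Now replace $f$ by its convolution with a mollifier of small radius, which still vanishes near $\partial G$. Up to errors that tend uniformly to zero with the radius, the gradient of the new field at $p$ is an average of the bounded vectors $\nabla\psi_1(p')$ over nearby $p'$, and its value is $\psi_1(p')$ for each of them. Its demand is therefore at most $1/R+\epsilon$ for a small radius.
\end{proof}

This field may have unwanted limit cycles. We gain control of all its integral curves at once by using the place where $G$ is narrow.

\begin{lemma}
\label{lem: closed}
If $\epsilon$ is small enough, there is a smooth yaw field on $G$ that equals $\psi_0$ near $\partial G$, has demand below $K$, and has only closed integral curves.
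\end{lemma}
\begin{proof}
We start from the field of Lemma \ref{lem: ext}. Its curvature is bounded independently of $\epsilon$, and so are all the constants below. For $\epsilon=0$ the two boundary curves touch at a point of $\mathcal P$, where they have the same course $\chi^*$. Take Cartesian coordinates $(x,y)$ at this point, with the $x$ axis along that course. In a fixed small box, $G$ is the channel between two graphs, and $y=O(x^2+\epsilon)$ in it.

Take a point of the channel near the origin, where the field makes the angle $\vartheta$ with the $x$ axis. Follow its integral curve for the length $\ell=|x|+\sqrt\epsilon$. The curve stays in the channel, so $y$ changes by $O(\ell^2)$. By the curvature bound this change is $\ell\sin\vartheta+O(\ell^2)$. Hence $\sin\vartheta=O(\ell)$, and $\vartheta=O(\ell)$ by continuity from the boundary. Over $0\le x\le2\epsilon^{1/4}$ the integral curves are thus graphs $y=Y(x,y_0)$, indexed by their points $y_0$ on the segment $J$ of the channel at $x=0$. They satisfy
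\begin{equation}
Y=O(x^2+\epsilon),\quad Y_x=O(x+\sqrt\epsilon),\quad Y_{y_0}>0.
\label{eq: Y}
\end{equation}

Every forward or backward half orbit in $G$ meets $J$. Otherwise the Poincar\'e--Bendixson theorem gives a closed orbit in $G\setminus J$, which would bound a disc in $G$ without singular points. The return map $T$ is therefore an increasing diffeomorphism of $J$. It is the identity near the ends of $J$.

By composing a fixed smooth step with $\log x/\log\epsilon$, we obtain a function $b(x)\in[0,1]$ that equals $0$ for $x\le\epsilon^{1/2}$ and $1$ for $x\ge\epsilon^{1/4}$, with
\begin{equation}
|xb'|+|x^2b''|=O(1/|\log\epsilon|).
\label{eq: b}
\end{equation}
Replace the graphs by
\begin{equation}
\tilde Y(x,y_0):=(1-b(x))\,Y(x,y_0)+b(x)\,Y(x,T^{-1}y_0). \nonumber
\end{equation}
Since $\tilde Y_{y_0}>0$, they define a smooth field, which agrees with the old one near the boundary of this part of the channel. The new return map is $T\circ T^{-1}$, so all the integral curves are closed.

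By (\ref{eq: Y}) and (\ref{eq: b}), as $\epsilon\to0$ we have $\tilde Y_x=o(1)$, and $\tilde Y_{xx}$ differs by $o(1)$ from a convex combination of two values of $Y_{xx}$. The demand along a graph of slope $o(1)$ is $\rho(\chi^*)+o(1)$ times the absolute value of its second derivative. The new demand is thus at most $1/R+o(1)$, which is below $K$ for small $\epsilon$.
\end{proof}

Apply Lemma \ref{lem: closed} to both annuli and keep $\psi_0$ elsewhere. The result is a smooth field on $\mathbb R^2\setminus\{q\}$ whose integral curves are nested counterclockwise loops around $q$. The area $A(p)$ enclosed by the loop through $p$ is smooth. Its gradient does not vanish, because the variation of the loops along a transversal is nowhere tangent to them. We define
\begin{equation}
\varphi(p):=\sqrt{\operatorname{area}(\mathcal D)}-\sqrt{A(p)},
\label{eq: phi}
\end{equation}
which vanishes exactly on $\mathcal P$ and is positive inside. With the notation of \cite{source}, let $e=\varphi$, $n=\nabla\varphi$ and $\tau=En$, where $E$ is the clockwise rotation by $\pi/2$. The field used in \cite{source,kapitanyuk} is
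\begin{equation}
\dot p_d=\tau-k_e\,e\,n .
\label{eq: gvf}
\end{equation}
Its direction is that of $\tau$ rotated clockwise by $\gamma_e:=\arctan(k_ee)$. It remains to repair this field near $q$.

\begin{lemma}
\label{lem: field}
For small $k_e>0$ there is a smooth guidance vector field with $\mathcal S=\{q\}$ and peak demand below $K$ that has the direction (\ref{eq: gvf}) outside $q+R\mathcal Z$. All its integral curves converge to $\mathcal P$.
\end{lemma}
\begin{proof}
For $\chi\in\mathbb R/2\pi\mathbb Z$ and $\ell\in(0,\pi)$ put
\begin{equation}
Q(\chi,\ell):=\int_{\chi-\ell}^{\chi}\rho(\chi')m(\chi')\,\mathrm d\chi'. \nonumber
\end{equation}
We have $Q\ne0$ and $\nu^TQ<h(\nu)$ for every $\nu$. The Jacobian has absolute value $\rho(\chi)\rho(\chi-\ell)\sin\ell>0$. Moreover, $Q\to0$ as $\ell\to0$, and $Q\to z(m(\chi-\pi/2))$ as $\ell\to\pi$. So $Q$ is a proper local diffeomorphism onto $\operatorname{int}\mathcal Z\setminus\{0\}$. It is injective, because $Q(\cdot,\ell)$ winds once around the origin. We assign the course $\chi$ to the point $q+RQ(\chi,\ell)$. The integral curves of this \emph{source field} are the left U-turns of rate $1/R$ from $q$, so its demand is $1/R$.

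The source field is nowhere tangent to the curves $q+r\,\partial\mathcal Z$. Indeed, a tangency means that $Q(\chi,\ell)$ is a positive multiple of $z(\nu)$ with $\nu\perp m(\chi)$. Then $\nu^TQ>0$, so $\nu=m(\chi-\pi/2)$. But $Q$ and $z(\nu)-Q$ are nonzero, with arguments in $(\chi-\ell,\chi)$ and $(\chi-\pi,\chi-\ell)$, so they are not parallel. Since the source field is asymptotically radial at $q$, its direction is that of $\tau$ rotated clockwise by an angle $\gamma_s\in(0,\pi)$. This angle is bounded away from zero near $q$, and it tends to zero at $q+R\,\partial\mathcal Z$.

By (\ref{eq: zrate}) there is $r_1<R$ such that $\tau$ has demand below $K$ on the compact annulus between $q+r_1\partial\mathcal Z$ and $\Gamma_+$. The same holds for (\ref{eq: gvf}) if $k_e$ is small. Outside $\Gamma_+$ we have $\|n\|=\sqrt\pi$, and the demand of (\ref{eq: gvf}) is at most $\bar\rho\,(1/r_++\sqrt\pi k_e)$, which is also below $K$ for small $k_e$. We may further assume that $\gamma_s-\gamma_e$ has a positive lower bound in $(q+r_1\mathcal Z)\setminus\{q\}$. Near $q+R\,\partial\mathcal Z$ it has a negative upper bound.

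Let $M$ be a smooth even convex function with $M(t)=|t|$ for $|t|\ge\lambda$. Set $\gamma:=\gamma_e$ outside the interior of $q+R\mathcal Z$, and
\begin{equation}
\gamma:=\tfrac12\big(\gamma_s+\gamma_e+M(\gamma_s-\gamma_e)\big) \nonumber
\end{equation}
inside. Our field is $\tau$ rotated clockwise by $\gamma$, and it is smooth for small $\lambda$. It differs from both of the previous fields only within a fixed compact set, at points where $|\gamma_s-\gamma_e|<\lambda$. There $\gamma$ is within $\lambda$ of both angles, and $\nabla\gamma$ is a convex combination of their gradients. By (\ref{eq: demand}) the peak demand remains below $K$ for small $\lambda$.

Along the integral curves, $\dot e=-\|\dot p\|\|n\|\sin\gamma$, and $\sin\gamma$ has the sign of $e$. Each of them therefore stays in the compact region between its initial level set and $\mathcal P$, and $e\to0$.
\end{proof}

\subsection{Converging to the path}
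Let $\tilde\chi:=\chi-\chi_d(p)$ be the course error. In our notation, the heading controller of \cite{source} reads
\begin{equation}
u=\frac{\rho(\chi)}{\|\dot p\|}\left(\dot p^T\nabla\chi_d-k_d\sin\tilde\chi\right),\qquad k_d>0.
\label{eq: u}
\end{equation}
We can now collect the results.

\begin{theorem}
\label{th: main}
Consider the UAV (\ref{eq: dyn}) and a path $\mathcal P$ under Assumption \ref{as: 1}. The infimum of the peak demand over the guidance vector fields of Definition \ref{def: gvf} is
\begin{equation}
\Omega=\inf_{q\in\mathcal D}\max\{\omega_0,\omega_1(q),\omega_2(q)\}. \nonumber
\end{equation}
In particular, if $u^*<\Omega$, every such field has an integral curve that cannot be flown. If $u^*>\Omega$, there is a smooth field with a single singular point $q$ and peak demand below $u^*$ such that:
\begin{enumerate}
\item all its integral curves converge to $\mathcal P$;
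\item for every $k_d>0$ and every neighborhood of $q$ there is $\tilde\chi^*>0$ with the following property. If $p(0)$ is outside the neighborhood and $|\tilde\chi(0)|\le\tilde\chi^*$, then (\ref{eq: u}) satisfies $|u|<u^*$ at all times, $\tilde\chi\to0$ and $p\to\mathcal P$;
\item from every initial pose, one turn at the rate $\pm u^*$ reaches a pose with $p\ne q$ and $\tilde\chi=0$. If $p(0)=q$, the turn is preceded by a short straight segment.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem: nec} gives the lower bound for $\Omega$. Lemma \ref{lem: field} gives the upper bound and, with $K=u^*$, the first property.

Under (\ref{eq: u}) we have $\dot{\tilde\chi}=-k_d\sin\tilde\chi$, so a small course error decreases monotonically to zero. Also $\dot e=-\|\dot p\|\|n\|\sin(\gamma-\tilde\chi)$. Choose $c\in(0,\sup\varphi)$ such that $\{e>c\}$ lies in the given neighborhood of $q$. For small $\tilde\chi^*$ we have $\dot e<0$ on $\{e=c\}$, so the UAV stays in $\{e\le c\}$. On this set $\nabla\chi_d$ is bounded. Hence $|u|$ differs from the demand by $O(\tilde\chi^*)$, and it is below $u^*$ for small $\tilde\chi^*$. On the same set $\|n\|$ has a positive lower bound, and so does $|\sin\gamma|$ where $|e|\ge c'$, for each $c'>0$. Since $\tilde\chi\to0$, eventually $|e|$ decreases at a uniform rate whenever $|e|\ge c'$. This proves the second property.

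For the third, if $w\ne0$ a steady turn satisfies $p(t)=wt+O(1)$. For large $t$ a continuous determination of $\chi_d(p(t))$ is then bounded while $\chi$ is not, so $\tilde\chi$ passes through a multiple of $2\pi$. If $w=0$ and $p(0)\ne q$, one of the two closed turning discs at the initial pose does not contain $q$. Along its boundary $\tilde\chi$ changes by $\pm2\pi$, with the same conclusion.
\end{proof}

\begin{remark}
The repair near $q$ cannot be replaced by gain tuning. Let $\varphi\in C^2(\mathbb R^2)$ be any function with zero set $\mathcal P$ and finitely many critical points. Around an extremum in $\mathcal D$ there are closed level curves that shrink to a point. If one has length $L$ and encloses the area $A$, the circulation of the normalized field (\ref{eq: gvf}) along it has magnitude $L/\sqrt{1+k_e^2e^2}$. The curl of a unit field is the curvature of its integral curves, so by Green's theorem this magnitude is at most $A\sup|\kappa|$. Since $L/A\to\infty$, the field (\ref{eq: gvf}) has infinite peak demand for every constant $k_e$.
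\end{remark}

\begin{remark}
Theorem \ref{th: main} does not decide the borderline case $u^*=\Omega$. Its lower bound concerns desired courses that depend on the position only. It does not apply to general feedbacks of position and yaw, or to the fields with a virtual coordinate in \cite{yao}.
\end{remark}

\section{Bank angle requirements in practice}
\label{sec: ex}
This section turns Theorem \ref{th: main} into tests that can be run on a path before a flight. We finish with the path flown in \cite{source}.

\subsection{Still air and unknown wind}
Let $r_{\mathrm{in}}$ be the \emph{inradius} of $\mathcal P$, the radius of the largest disc in $\mathcal D$. Let $r_{\mathcal P}$ be its \emph{reach}, the largest $r$ such that no open disc of radius $r$ tangent to $\mathcal P$ meets $\mathcal P$. The reach is the smaller of the least radius of curvature and half the length of the shortest chord that is normal to $\mathcal P$ at both ends \cite{thickness}.

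\begin{corollary}
\label{cor: still}
Under Assumption \ref{as: 1} with $w=0$,
\begin{equation}
\Omega=s\max\Big\{\frac1{r_{\mathcal P}},\ \frac2{r_{\mathrm{in}}}\Big\}.
\label{eq: still}
\end{equation}
\end{corollary}
\begin{proof}
Now $\mathcal Z$ is the centered disc of radius $2s$, so $\omega_1(q)=2s/\operatorname{dist}(q,\mathcal P)$. A shortcut is a semicircle on a chord that is normal at both ends. Thus $\omega_0$ and $\omega_2(q)$ are at most $s/r_{\mathcal P}$, and it only remains to prove $\Omega\ge s/r_{\mathcal P}$.

Suppose that a guidance vector field has peak demand $U<s/r_{\mathcal P}$. Since $U\ge\omega_0$, there is a chord of length $2r_{\mathcal P}$ that is normal at both ends. The open disc with this diameter lies on one side of $\mathcal P$, so its boundary can be flown with the course of $\mathcal P$ at both ends of the chord. Since $U\ge\omega_1(q)$ for the point $q$ of Lemma \ref{lem: sing}, we have $\operatorname{dist}(q,\mathcal P)>2r_{\mathcal P}$, and $q$ is outside the closed disc. As a maneuver, the full circle therefore gains the lead $2\pi$. The lead is a multiple of $2\pi$ at both ends of the chord, so it does not increase along one of the two halves. That half is a violation, against Lemma \ref{lem: nec}.
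\end{proof}

For a circle, (\ref{eq: still}) gives $\Omega=2\omega_0$. For a path with two lobes, the neck can be narrowed while the curvature stays bounded, and then $\Omega/\omega_0\to\infty$.

The factor two for the circle is not caused by the singular point alone. If the radius is $r$ and a concentric disc of radius $r_0<r$ is exempt from the constraint, Green's theorem on the remaining annulus still gives $\sup|\kappa|\ge2/(r+r_0)$.

One may also ask for a single field of courses $\chi_d$ that can be flown in every constant wind with $\|w\|\le W<s$. For each course, the largest $\rho$ over these winds is $(s+W)^2/s$. The constraint is then a plain curvature bound, and the exact threshold is (\ref{eq: still}) with the factor $s$ replaced by $(s+W)^2/s$.

\subsection{Convex paths in a known wind}
\begin{corollary}
\label{cor: convex}
Under Assumption \ref{as: 1}, let $\mathcal D$ be convex. Then $\Omega=\max\{\omega_0,1/d^*\}$, where $d^*$ is the largest $d$ such that a translate of $d\mathcal Z$ fits in $\overline{\mathcal D}$. If $\mathcal D$ is also symmetric about the origin, with support function $h_{\mathcal D}$, then
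\begin{equation}
\Omega=\max\Big\{\omega_0,\ \max_{\|\nu\|=1}\frac{h_0(\nu)}{h_{\mathcal D}(\nu)}\Big\},
\label{eq: sym}
\end{equation}
and the infimum in (\ref{eq: main}) is attained upwind of the center, at $q=-\pi d^*w$.
\end{corollary}
\begin{proof}
The ends of a shortcut with displacement $z(\nu)/\omega$ lie on the two supporting lines normal to $\nu$. So $h(\nu)/\omega$ is the width of $\mathcal D$ in the direction $\nu$, which is at least $(h(\nu)+h(-\nu))/\omega_1(q)$. Hence $\omega_2(q)\le\omega_1(q)$, and the first formula follows. By (\ref{eq: h}), $\mathcal Z$ is symmetric about $\pi w$. A translate of a symmetric convex set fits in another symmetric convex set if and only if the concentric translate does, which gives the rest.
\end{proof}

For a circle of radius $r$ and $W=\|w\|$, (\ref{eq: sym}) becomes
\begin{equation}
r\Omega=\max\Big\{\frac{(s+W)^2}{s},\ 2\sqrt{s^2-W^2}+2W\arcsin\frac Ws\Big\}. \nonumber
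\end{equation}
The two terms cross at $W\approx0.50\,s$. In stronger winds the threshold for the whole field is just the peak yaw rate on the circle.

\subsection{A numerical example}
The flight reported in \cite{source} follows an ellipse with semi-axes of $50$m and $75$m, with $s=11$m/s, a mean wind of about $5$m/s and $\phi^*=45$ degrees. We treat this wind as constant and ignore the gusts. The largest curvature is $0.03$m$^{-1}$, so $\omega_0\le0.03\,\bar\rho<0.70$rad/s for every wind direction. The second term in (\ref{eq: sym}) is below $0.49$rad/s. Hence the threshold bank angle is below $39$ degrees. For this vehicle, path and wind there exists a field whose integral curves respect the limit over the whole plane.

\section{Conclusions}
\label{sec: con}
We have determined the threshold bank angle for planar guidance vector fields with finitely many singular points, for every smooth simple closed path and every constant wind slower than the airspeed. Beyond the path itself, only two things matter: the room for a U-turn from the singular point to the path, and the room for a U-turn across its necks. The threshold is approached by the standard field, provided that the implicit function and the gain are chosen suitably and the field is replaced by a fan of turns around the singular point.

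The implicit function (\ref{eq: phi}) comes from an existence proof, and the resulting fields have not been tested in flight. Computing them efficiently, and quantifying the speed of convergence that a given margin $u^*-\Omega$ allows, are the natural next steps.

\end{document}
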